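\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf ARBITRARILY HEAVY TAIL OF MAXIMUM FOR CONTINUOUS\\[2mm]
STATIONARY PROCESSES WITH FINITE-DIMENSIONAL LAWS\\[2mm]
COMPARABLE TO GAUSSIAN ONES}

\vspace{5mm}
{\sc Abstract.}
\end{center}

For any $K$ and $\varepsilon>0$ we construct a continuous strictly stationary process on the circle with standard normal marginals and an arbitrarily heavy tail of the maximum. For every $k$, its $k$-dimensional laws agree with those of a Gaussian process up to a factor that does not depend on the time points. For $k\le K$ this factor is $1+\varepsilon$. The paths have modulus of continuity $O(\log^{-1/4}(1/|s-t|))$. The exponent $1/4$ is the best possible: with a larger one, comparability of the four-dimensional laws forces a subgaussian maximum.

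\section{Notations. Statement of problem.}

Let $\Phi,\Psi$ be Young functions: even, convex, zero at the origin and strictly increasing on $[0,\infty)$. Write $\|\cdot\|_\Phi$ for the Luxemburg norm, and $\Psi\ll\Phi$ if $\Psi(\lambda u)/\Phi(u)\to0$ as $u\to\infty$ for each $\lambda>0$. Ostrovsky's hypothesis $H$ \cite{O} says that for a centered process $\theta$ with bounded, or even continuous, paths, and for $\Psi\ll\Phi$,
\begin{equation}\label{H}
\sup_t\|\theta(t)\|_\Phi<\infty\quad\Longrightarrow\quad
\big\|\sup_t|\theta(t)|\,\big\|_\Psi<\infty .
\end{equation}

Ostrovsky and Sirota \cite{OS1} disproved it. On a probability space their example has $\Phi(u)=|u|^p$ and $\Psi(u)=|u|^p\log^{-1/2}(e+|u|)$. They also treated an infinite measure and, in \cite{OS2}, Grand Lebesgue norms. In all these examples the index set is $\{1,2,\dots,\infty\}$ and the variables $\theta(t)$ have disjoint supports. In the examples on a probability space, the maximum still has all moments of order below the critical one.

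On the positive side, the maximum is subgaussian for bounded Gaussian processes, and for subgaussian processes that satisfy an entropy or majorizing measure condition; see \cite{F,LT}. Variables with disjoint supports are very far from being jointly Gaussian. One may therefore hope that (\ref{H}) survives for continuous processes whose finite-dimensional laws are close to Gaussian ones, particularly in the stationary case.

\medskip
{\bf We show that it does not. Such a process can be stationary and have an arbitrarily heavy tail of the maximum, even when closeness means a relative error $\varepsilon$ on all events involving at most $K$ time points. We also find the largest logarithmic exponent of continuity for which this can happen.}

\medskip
The usual way to get a heavy tail is to mix Gaussian processes of different sizes. This alone does not give a uniform two-sided comparison with one Gaussian process. Our main step is to lower the typical maximum of a certain Gaussian vector in $\R^N$ from order $(\log N)^{1/2}$ to about $(\log N)^{1/4}$, with a uniformly small relative change in its $k$-dimensional densities. The fourth root has the same origin as the detection radius $d^{1/4}$ for a shift of a $d$-dimensional Gaussian vector \cite{IS}.

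\bigskip
{\sc Notations and standard facts.}

\head{A.} $T=\R/\Z$ is the circle, with distance $|s-t|\le1/2$. For a vector, $|x|$ and $|x|_\infty$ are its Euclidean and maximum norms, and $x_S=(x_i)_{i\in S}$. Functions of one variable act on vectors coordinatewise. The letters $C,c$ without indices denote positive absolute constants, which may change from line to line. The {\it density of $X$ on an event $\mathcal E$} is the density of the measure $A\mapsto\PP(\mathcal E,\ X\in A)$.

\head{B.} For random vectors, $X\preceq_B Y$ means that $\PP(X\in A)\le B\,\PP(Y\in A)$ for all Borel sets $A$. We write $X\approx_B Y$ if $X\preceq_BY$ and $Y\preceq_BX$. These relations are preserved by measurable maps, mixtures and weak limits. For sums of independent vectors the constants multiply.

\head{C.} The subgaussian norm $\|\cdot\|_{\psi_2}$ corresponds to the Young function $e^{u^2}-1$. For $N\ge2$ we have $\|\max_{i\le N}|\xi_i|\,\|_{\psi_2}\le C\sqrt{\log N}\max_i\|\xi_i\|_{\psi_2}$. A chi-square variable $\chi_d$ with $d\ge2$ degrees of freedom has density at most $1$, and by \cite[Lemma 1]{LM},
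\begin{equation}\label{chi}
\PP(\chi_d\le d-r)\le e^{-r^2/(4d)},\qquad
\PP(\chi_d\ge d+r)\le e^{-r^2/(8d)},\qquad 0\le r\le d .
\end{equation}

\head{D.} For a pseudometric $\varrho$ on $T$, let $\mathcal N(\varrho,a)$ be the least number of closed balls of radius $a$ that cover $T$. Put $\mathcal D(\varrho)=\int_0^\infty\sqrt{\log\mathcal N(\varrho,a)}\,da$. We use three classical results for a process $X$ with continuous paths on $T$; see \cite{F} and \cite[Chapters 3, 11, 13]{LT}.

{\it Concentration.} If $X$ is centered Gaussian with variances at most $1$, then $\|X\|_\infty-\EE\|X\|_\infty$ has subgaussian norm at most $C$.

{\it Dudley's bound.} If $\|X(s)-X(t)\|_{\psi_2}\le\varrho(s,t)$ for all $s,t$, then $\max_t|X(t)-X(0)|$ has subgaussian norm at most $C\mathcal D(\varrho)$.

{\it Fernique's minoration.} If $X$ is centered, Gaussian and stationary, and $\varrho(s,t)=\|X(s)-X(t)\|_{L_2}$, then $\mathcal D(\varrho)\le C\,\EE\|X\|_\infty$.

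\section{Main result.}

{\bf Theorem 1.} {\it Let $K\ge1$ and $\varepsilon>0$. There is a centered stationary Gaussian process $G$ on $T$, continuous in $L_2$, with the following property. For every probability law on $[0,\infty)$ with unbounded support, there exist a random variable $\zeta$ with this law and a strictly stationary process $\theta$ on $T$ such that:

\head{A.} Each $\theta(t)$ is standard normal. There are finite constants $C_1,C_2,\dots$, with $C_k=1+\varepsilon$ for $k\le K$, such that for all $k$ and all $t_1,\dots,t_k\in T$,
\begin{equation}\label{comp}
(\theta(t_1),\dots,\theta(t_k))\approx_{C_k}(G(t_1),\dots,G(t_k)).
\end{equation}

\head{B.} The paths of $\theta$ are continuous. More precisely, for $\beta=1/4$,
\begin{equation}\label{mod}
\sup_{s\ne t}\,|\theta(s)-\theta(t)|\,\log^{\beta}\frac1{|s-t|}<\infty\quad\mbox{almost surely.}
\end{equation}

\head{C.} The maximum $M=\max_t|\theta(t)|$ equals $\zeta$ up to a subgaussian error:
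\begin{equation}\label{max}
\PP\big(|M-\zeta|>u\ \big|\ \zeta\big)\le2e^{-cu^2},\qquad u>0 .
\end{equation}
In particular, for any function $h(u)\to0$ the law of $\zeta$ can be chosen so that $\PP(M>u)\ge h(u)$ for all large $u$. If $\PP(\zeta>u+1)\sim\PP(\zeta>u)$ as $u\to\infty$, then $\PP(M>u)\sim\PP(\zeta>u)$.}

\medskip
For example, the tail of $M$ can be asymptotically equal to $e^{-\sqrt u}$, to $u^{-p}$ for any $p>0$, or to $1/\log\log u$.

\head{Corollary.} {\it For every pair of Young functions $\Phi,\Psi$, the implication (\ref{H}) fails for some centered strictly stationary process on $T$ that is continuous both almost surely and in the norm $\|\cdot\|_\Phi$.}

\medskip
The next statement shows that the exponent in B is exact. It does not assume stationarity.

\head{Theorem 2.} {\it Let a process $\theta$ on $T$ satisfy (\ref{comp}) for $k=4$ and all time points, with some centered Gaussian process $G$ and some finite $C_4$. If (\ref{mod}) holds for some $\beta>1/4$, then $\|\max_t|\theta(t)|\,\|_{\psi_2}<\infty$.}

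\bigskip
\noindent{\bf Proof of Theorem 1.}

\head{1. A finite-dimensional block.} Fix an integer $k\ge2$. Let $m\ge m_0(k)$ be a sufficiently large integer, and put $N=2^m$, $d=4k^4m$. In steps 1--4 we construct a centered stationary Gaussian vector $V=(V_i)_{i\in\Z/N\Z}$ and a random vector $Y$ with the following properties.

\begin{itemize}
\item[(a)] $Y_i$ has the same law as $V_i$. Also $\Var V_i\le2$, and $\Var(V_i-V_j)\ge1$ for $i\ne j$.
\item[(b)] $Y_S\approx_{\exp(1/d)}V_S$ whenever $|S|\le k$.
\item[(c)] $Y\preceq_BV$ for some finite $B=B(k,m)$.
\item[(d)] $\PP(|Y|_\infty>u)\le\exp\big(-c(1+u^2/d)\log^2d\big)$ for all $u\ge2d^{1/4}\sqrt{\log d}$.
\end{itemize}

For $\nu_1,\dots,\nu_{d/2}\in\Z/N\Z$ consider the unit vectors
$$
v_j=\sqrt{2/d}\,\big(\cos(2\pi\nu_lj/N),\ \sin(2\pi\nu_lj/N)\big)_{l\le d/2}\in\R^d .
$$
The product $\langle v_i,v_j\rangle$ depends only on $i-j$. If the $\nu_l$ are independent and uniform, Hoeffding's inequality gives $\PP(|\langle v_0,v_j\rangle|>k^{-2})\le2e^{-m}$ for $j\ne0$. Since $2Ne^{-m}<1$, we can fix the $\nu_l$ so that $|\langle v_i,v_j\rangle|\le k^{-2}$ for all $i\ne j$.

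Let $g$ be standard Gaussian in $\R^d$, and put $W_i=\langle g,v_i\rangle$. For $1\le|S|\le k$, the covariance matrix $\Sigma$ of $W_S$ satisfies $\|\Sigma-I\|\le(k-1)/k^2\le1/(k+1)$. Therefore
\begin{equation}\label{inv}
\|\Sigma^{-1}-I\|\le1/k .
\end{equation}
Put $Q(x)=\langle\Sigma^{-1}x,x\rangle$. The density $\varphi_S$ of $W_S$ is proportional to $e^{-Q/2}$. The variable $Q(W_S)$ is the squared length of the projection of $g$ onto the span of the $v_i$, $i\in S$. Hence $Q(x)\ge|x|_\infty^2$, and $|g|^2-Q(W_S)$ is a chi-square variable with $d-|S|$ degrees of freedom, independent of $W_S$.

\head{2. Compression of the large values.} Put
$$
r=\sqrt d\log d,\qquad L=\sqrt{3r},\qquad b=\sqrt{2d},\qquad \eta=d^k\exp(-\tfrac14\log^2d),
$$
$$
\mathcal E=\{|g|^2\le d+r\},\qquad \mathcal F=\{|g|^2\le4d\}.
$$
For large $m$ we have $k\le r\le d/2$, and $\eta$ decays faster than any power of $d$. The conditional probabilities of $\mathcal E$ and $\mathcal F$ given $W_S=x$ are
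$$
p_S(x)=\PP\big(\chi_{d-|S|}\le d+r-Q(x)\big),\qquad
q_S(x)=\PP\big(\chi_{d-|S|}\le4d-Q(x)\big).
$$
By (\ref{chi}),
\begin{equation}\label{rare}
\PP(\mathcal E^c)\le\exp(-\tfrac18\log^2d),\qquad
p_S(x)\le\exp(-\tfrac14\log^2d)\quad\mbox{if }|x|_\infty>L .
\end{equation}
Thus $\mathcal E$ is almost certain, but it contributes almost nothing to $\varphi_S$ outside $[-L,L]^S$.

Let $\tau$ be the odd continuous function with slope $1$ on $[-L,L]$ and slope $1/d$ elsewhere. We claim that
\begin{equation}\label{contr}
Q(\tau(x))\le Q(x),\qquad x\in\R^S .
\end{equation}
Put $x^\pm=x\pm\tau(x)$. Both functions $z\mapsto z\pm\tau(z)$ are odd and nondecreasing. So $x_i^-x_i^+\ge0$ for all $i$, and an index that maximizes $|x_i|$ maximizes both $|x_i^-|$ and $|x_i^+|$. Consequently
$$
\langle x^-,x^+\rangle\ge|x^-|_\infty|x^+|_\infty\ge|x^-|\,|x^+|/k .
$$
By (\ref{inv}), $Q(x)-Q(\tau(x))=\langle\Sigma^{-1}x^-,x^+\rangle\ge0$, which is (\ref{contr}).

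Define $W'=\tau(W)$ on $\mathcal E$, and $W'=W$ otherwise. The densities of $W_S$ and $W'_S$ on $\mathcal E$ coincide in $[-L,L]^S$ and vanish outside $[-b,b]^S$. At a point $y=\tau(x)$ outside $[-L,L]^S$, the first equals $\varphi_S(y)p_S(y)$ and the second is at most $d^k\varphi_S(x)p_S(x)$. By (\ref{rare}) and (\ref{contr}), both lie between $0$ and $\eta\varphi_S(y)$. Since $\mathcal E\subset\mathcal F$, the density of $W'_S$ on $\mathcal F$ has the form
\begin{equation}\label{dens}
\varphi_S\,(q_S+\Delta_S),\qquad |\Delta_S|\le\eta,\qquad \Delta_S=0\ \mbox{ outside }[-b,b]^S .
\end{equation}

\head{3. Restoring the one-dimensional law.} When $|S|=1$ we drop the index $S$. The functions $\varphi,q,\Delta$ are then even and are the same for all coordinates, and $\int\varphi\Delta=0$. On $[-b,b]$ we have $q\ge1/2$, by Markov's inequality.

Let $\rho$ be the increasing bijection of $[-b,b]$ that carries the density $\varphi(q+\Delta)$ to $\varphi q$. Extend it by the identity to $\R$. It is odd and bi-Lipschitz. For $0\le x\le b$,
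$$
\Big|\int_x^{\rho(x)}\varphi q\,\Big|=\Big|\int_x^b\varphi\Delta\,\Big|\le\eta\int_x^\infty\varphi\le2\eta\varphi(x).
$$
At points of $[0,b]$ within distance $1/b$ of $x$ we have $\varphi q\ge\varphi(x)/(2e)$. Since $4e\eta<1/b$ for large $m$, it follows that
\begin{equation}\label{shift}
|\rho(x)-x|\le4e\eta,\qquad x\in\R .
\end{equation}

Let $|S|\le k$, $|x|_\infty\le2\sqrt d$ and $y=\rho(x)$. In the rest of this step, the constants in $O(\cdot)$ depend only on $k$. By (\ref{inv}) and (\ref{shift}), $Q(x)-Q(y)=O(\eta\sqrt d)$. As the chi-square density is at most $1$, we obtain
$$
\varphi_S(x)=\varphi_S(y)\big(1+O(\eta\sqrt d)\big),\qquad q_S(x)=q_S(y)+O(\eta\sqrt d).
$$
The case $|S|=1$ shows that, almost everywhere on $[-b,b]$,
$$
\rho'(x)=\frac{\varphi(x)(q(x)+\Delta(x))}{\varphi(\rho(x))\,q(\rho(x))}=1+O(\eta\sqrt d).
$$

Define $W''=\rho(W')$ on $\mathcal F$, and $W''=W$ otherwise. By (\ref{dens}), the density of $W''_S$ on $\mathcal F$ at the point $y$ is
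$$
\frac{\varphi_S(x)(q_S(x)+\Delta_S(x))}{\prod_{i\in S}\rho'(x_i)}=\varphi_S(y)\big(q_S(y)+O(\eta\sqrt d)\big).
$$
For $|y|_\infty>2\sqrt d$, both this density and $q_S(y)$ vanish. The density on $\mathcal F^c$ is $\varphi_S(1-q_S)$. Adding the two, we get $W''_S\approx_{\exp(1/d)}W_S$ for large $m$. For $|S|=1$ the sum is exactly $\varphi$, by the choice of $\rho$.

\head{4. Smoothing.} Let $\xi_i$ be independent $N(0,1/d)$ variables, independent of $g$. Put
$$
V=W+\xi,\qquad
Y=\begin{cases}W''+\xi,&|\xi|_\infty\le1,\\ W+\xi,&|\xi|_\infty>1.\end{cases}
$$
The variance bounds in (a) are immediate. The rest of (a), and (b), follow from step 3 by conditioning on $\xi$.

We have $Y=V$ outside the event $\mathcal F\cap\{|\xi|_\infty\le1\}$. On this event $Y$ has a compactly supported density, bounded by the maximum of the density of $\xi$. The density of $V$ on $\R^N$ is continuous and positive. This proves (c).

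On $\mathcal E\cap\{|\xi|_\infty\le1\}$ we have $|Y|_\infty\le L+3\le2d^{1/4}\sqrt{\log d}$. The complement has probability at most
$$
\exp(-\tfrac18\log^2d)+2Ne^{-d/2}\le\exp(-\tfrac19\log^2d).
$$
This gives (d) for $u\le10\sqrt d$. For larger $u$ we use $|Y|_\infty\le2\sqrt d+|g|+|\xi|_\infty$, which yields
$$
\PP(|Y|_\infty>u)\le\PP(|g|>u/2)+\PP(|\xi|_\infty>u/4)\le e^{-cu^2}.
$$
Since $\log^2d\le d$, (d) follows.

\head{5. A stationary block on the circle.} Fix once and for all a nondecreasing sequence of integers $k_n\to\infty$ such that $2\le k_n\le\sqrt{\log n}$ and $m_0(k_n)\le2^n$ for all large $n$. From now on $n$ is large. Apply steps 1--4 with $k=k_n$ and $m=2^n$, and put
$$
N_n=2^{2^n},\qquad d_n=4k_n^42^n,\qquad R_n=2nN_n,\qquad\sigma_n=(nd_n)^{-1/2}.
$$
Note that $cn\le\log d_n\le Cn$ and $R_n\le2^{2^{n+1}}$.

Take $2n$ independent copies $(V^{(l)},Y^{(l)})$, $0\le l<2n$, and interlace them:
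$$
\tilde V_{2nj+l}=V^{(l)}_j,\qquad\tilde Y_{2nj+l}=Y^{(l)}_j,\qquad j\in\Z .
$$
Both sequences have period $R_n$, and $\tilde V$ is stationary Gaussian. Thus
$$
\EE\tilde V_j\tilde V_{j'}=\sum_\lambda\mu_\lambda e^{i\lambda(j-j')},\qquad\mu_\lambda\ge0,\qquad\sum_\lambda\mu_\lambda\le2,
$$
where $\lambda$ runs over $(2\pi/R_n)\Z\cap(-\pi,\pi]$.

Let $w$ be the $2n$-fold convolution of the indicator of $[-1/2,1/2]$ (a B-spline). It is even, nonnegative and vanishes outside $(-n,n)$. Moreover,
$$
\sum_{j\in\Z}w(t-j)=1,\qquad\sum_{j\in\Z}|w'(t-j)|\le2,\qquad\hat w(x)=\Big(\frac{\sin(x/2)}{x/2}\Big)^{2n}\ge0 .
$$
For a sequence $z$ put $\mathcal Iz(t)=\sum_jw(t-j)z_j$. Suppressing the dependence on $\lambda$, write $c_l=\hat w(\lambda+2\pi l)$ and $e_l(t)=e^{i(\lambda+2\pi l)t}$, $l\in\Z$. By Poisson summation, $\mathcal I\tilde V$ has covariance
$$
\sum_\lambda\mu_\lambda\sum_{l,l'}c_lc_{l'}\,e_l(s)\overline{e_{l'}(t)} .
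$$
To make it stationary we add the $R_n$-periodic Gaussian process
$$
\Xi(t)=\operatorname{Re}\sum_\lambda\sum_{l<l'}\sqrt{\mu_\lambda c_lc_{l'}}\,\big(e_l(t)-e_{l'}(t)\big)\,z_{\lambda,l,l'} .
$$
Here the real and imaginary parts of the $z_{\lambda,l,l'}$ are independent standard normal variables, independent of everything else. On expanding the products, we find that $\mathcal I\tilde V+\Xi$ has covariance
$$
\sum_\lambda\mu_\lambda\sum_{l,l'}c_lc_{l'}\cos\big((\lambda+2\pi l)(s-t)\big),
$$
which depends only on $s-t$.

The correction $\Xi$ is small. Indeed, $c_0\le1$, and for $l\ne0$ we have $c_l\le(2/(\pi|l|))^{2n}\le2^{-n}|l|^{-6}$. Each pair $l<l'$ contains a nonzero index. Hence the series for $\Xi$ converges in mean square in the periodic Sobolev space $H^2$, and $\Xi(t)$, $\Xi'(t)$, $\Xi''(t)$ have variances at most
$$
C\sum_\lambda\mu_\lambda\sum_{l<l'}c_lc_{l'}(1+|l|)^4(1+|l'|)^4\le C2^{-n}.
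$$
On an interval of length one, the maximum of $|\Xi|+|\Xi'|$ is at most the integral of $|\Xi|+2|\Xi'|+|\Xi''|$. So its subgaussian norm is at most $C2^{-n/2}$. A period consists of $R_n$ such intervals. Therefore $\Xi^*=\max_t(|\Xi(t)|+|\Xi'(t)|)$ satisfies
\begin{equation}\label{Xi}
\|\Xi^*\|_{\psi_2}\le C2^{-n/2}\sqrt{\log R_n}\le C .
\end{equation}

We now define two processes on $T$ with Lipschitz paths:
$$
G_n(t)=\sigma_n(\mathcal I\tilde V+\Xi)(R_nt),\qquad X_n(t)=\sigma_n(\mathcal I\tilde Y+\Xi)(R_nt).
$$

\head{6. Properties of the blocks.} The process $G_n$ is centered, Gaussian and stationary. By (a) and (\ref{Xi}),
\begin{equation}\label{Gn}
\Var G_n(t)\le C2^{-n},\qquad\EE\|G_n\|_\infty\le C\sigma_n\sqrt{\log R_n}\le C .
\end{equation}
For $j\not\equiv j'\pmod{N_n}$,
$$
\mathcal I\tilde V(2nj)-\mathcal I\tilde V(2nj')=\sum_{|l|<n}w(l)\big(\tilde V_{2nj+l}-\tilde V_{2nj'+l}\big).
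$$
The terms come from different copies, so by (a) the variance is at least $\sum_lw(l)^2\ge1/(2n)$. Hence
\begin{equation}\label{sep}
\|G_n(j/N_n)-G_n(j'/N_n)\|_{L_2}\ge\frac{\sigma_n}{\sqrt{2n}}\ge\delta_n:=\frac{2^{-n/2}}{3n\log n}.
\end{equation}

Each value of $\mathcal I\tilde Y$ involves at most one coordinate of each copy $Y^{(l)}$. By (a), $X_n(t)$ therefore has the same normal law as $G_n(t)$. By (b) and (c), for any points $t_1,\dots,t_k$,
\begin{equation}\label{blocks}
\begin{aligned}
(X_n(t_i))_{i\le k}&\approx_{\exp(2n/d_n)}(G_n(t_i))_{i\le k}&&\mbox{if }k\le k_n,\\
(X_n(t_i))_{i\le k}&\preceq_{B_n}(G_n(t_i))_{i\le k}&&\mbox{for every }k,
\end{aligned}
\end{equation}
where $B_n=B(k_n,2^n)^{2n}$.

Finally, put $M_n=\|X_n\|_\infty+\operatorname{Lip}(X_n)/R_n$. Then $M_n\le\sigma_n(3|\tilde Y|_\infty+2\Xi^*)$. Let $u_n=2d_n^{1/4}\sqrt{\log d_n}$. By (d) and a union bound over the copies,
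$$
\PP(|\tilde Y|_\infty>u)\le2^{-n}\exp(-cn^2u^2/d_n),\qquad u\ge u_n .
$$
We have $\sigma_nu_n\le C2^{-n/4}$, $\sigma_n\sqrt{d_n}/n=n^{-3/2}$ and $\sigma_n\le2^{-n/2}$. Together with (\ref{Xi}), this gives
\begin{equation}\label{Mn}
\|M_n\|_{\psi_2}\le Cn^{-3/2},\qquad\sum_n\PP(M_n>C2^{-n/4})<\infty .
\end{equation}

\head{7. The processes $G$ and $\theta$.} Take the pairs $(G_n,X_n)$ independent for different $n$. Choose $n_0$ so large that steps 5 and 6 apply for $n\ge n_0$, and
$$
k_{n_0}\ge K,\qquad\prod_{n\ge n_0}e^{2n/d_n}\le1+\varepsilon,\qquad\sum_{n\ge n_0}\Var G_n(0)\le1 .
$$
Let $g_0$ be an independent centered normal variable with variance $1-\sum_{n\ge n_0}\Var G_n(0)$. For $j\ge n_0$ put
$$
G=g_0+\sum_{n\ge n_0}G_n,\qquad\Gamma_j=g_0+\sum_{n_0\le n<j}G_n,\qquad\theta_j=\Gamma_j+\sum_{n\ge j}X_n .
$$
The first series converges in $L_2$ uniformly in $t$. So $G$ is a centered stationary Gaussian process of variance one, continuous in $L_2$. The last series converges uniformly almost surely, by (\ref{Mn}).

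Let $a_j=\EE\|\Gamma_j\|_\infty$. By (\ref{sep}), for $n_0\le n<j$ the covering numbers of $T$ in the $L_2$ distance of $\Gamma_j$ are at least $N_n$ at all radii below $\delta_n/2$. Since $\delta_{n+1}\le\delta_n/\sqrt2$, Fernique's minoration gives
$$
a_j\ge c\sum_{n_0\le n<j}(\delta_n-\delta_{n+1})2^{n/2}\ge c\sum_{n_0\le n<j}\frac1{n\log n}\longrightarrow\infty .
$$
Also $a_{n_0}\le1$, and $|a_{j+1}-a_j|\le C$ by (\ref{Gn}).

Let $\zeta$ have the prescribed law and let $U$ be uniform on $T$, these being independent of each other and of all previous variables. Let $J$ be the least $j\ge n_0$ with $a_j\ge\zeta$. Then
\begin{equation}\label{J}
0\le a_J-\zeta\le C .
\end{equation}
As $\zeta$ is unbounded, $\PP(J\ge j)>0$ for every $j$. We define
$$
\theta(t)=\theta_J(t+U).
$$
The uniform rotation makes $\theta$ strictly stationary.

\head{8. Proof of A.} Each $\theta_j(t)$ is a sum of independent centered normal variables of total variance one. Hence $\theta(t)$ is standard normal.

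Fix $k$, and let $n(k)$ be the least $n\ge n_0$ with $k_n\ge k$. Condition on $J=j$ and on $U$. The rotation does not change the law of $G$. Multiplying the constants in (\ref{blocks}), we see that the conditional law of $(\theta(t_i))_{i\le k}$ is at most
$$
(1+\varepsilon)\prod_{n_0\le n<n(k)}B_n
$$
times the law of $(G(t_i))_{i\le k}$. If $j\ge n(k)$, it is also at least $(1+\varepsilon)^{-1}$ times that law. Averaging gives (\ref{comp}) with
$$
C_k=(1+\varepsilon)\max\Big\{\prod_{n_0\le n<n(k)}B_n,\ \ \frac1{\PP(J\ge n(k))}\Big\}.
$$
For $k\le K$ we have $n(k)=n_0$, so $C_k=1+\varepsilon$.

\head{9. Proof of B.} By (\ref{Mn}) and the Borel--Cantelli lemma, $M_n\le A2^{-n/4}$ for all $n\ge n_0$, with an almost surely finite random $A$. For small $|s-t|>0$ choose the integer $l$ with $2^{l+2}\le\log_2(1/|s-t|)<2^{l+3}$. Then $R_n\le|s-t|^{-1/2}$ for $n\le l$. We use the Lipschitz bound for $n\le l$ and the uniform bound for $n>l$:
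$$
\sum_{n\ge n_0}|X_n(s)-X_n(t)|\le CA\big(|s-t|^{1/2}+2^{-l/4}\big)\le CA\log^{-1/4}\frac1{|s-t|}.
$$
Since $\Gamma_J$ is Lipschitz and $\theta$ is bounded, (\ref{mod}) follows.

\head{10. Proof of C.} For every $j$,
$$
\big|\,\|\theta_j\|_\infty-a_j\big|\le\big|\,\|\Gamma_j\|_\infty-a_j\big|+\sum_{n\ge n_0}M_n .
$$
By concentration and (\ref{Mn}), the right side has subgaussian norm at most $C$. Since $M=\|\theta_J\|_\infty$ and $\zeta$ is independent of the $\theta_j$, (\ref{J}) gives (\ref{max}).

Write $f(u)=\PP(\zeta>u)$. Splitting according to the value of $\zeta$, we get for every integer $a\ge1$
\begin{equation}\label{tails}
(1-2e^{-ca^2})f(u+a)\le\PP(M>u)\le f(u-a)+\sum_{i\ge a}2e^{-ci^2}f(u-i-1).
\end{equation}
Given $h$, fix $a$ with $2e^{-ca^2}\le1/2$, and choose an unbounded $\zeta$ with $f(u+a)\ge2h(u)$ for large $u$. Then $\PP(M>u)\ge h(u)$ for large $u$.

If $f(u+1)\sim f(u)$, then $D=\sup_{u\in\R}f(u-1)/f(u)$ is finite, and $f(u-i-1)\le D^{i+1}f(u)$. Divide (\ref{tails}) by $f(u)$, let $u\to\infty$, and then let $a\to\infty$. This gives $\PP(M>u)\sim f(u)$. \hfill$\Box$

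\bigskip
\noindent{\bf Proof of the Corollary.} Let $\kappa$ be the odd homeomorphism of $\R$ with $\kappa(x)=\sqrt{\Phi^{-1}(x)}$ for $x\ge0$. Then $\Phi(a\kappa(x))\le\Phi(a^2)+|x|$ for all $a>0$. Take $\theta$ from Theorem 1 with $h(u)=\Psi(\sqrt{\kappa(u)})^{-1/2}$.

The process $\kappa(\theta(t))$ is centered, strictly stationary and continuous. Its $\Phi$-norm is finite and does not depend on $t$. For each $a>0$, convexity gives
$$
\Phi\big(a[\kappa(\theta(s))-\kappa(\theta(t))]\big)\le\Phi(4a^2)+|\theta(s)|+|\theta(t)| .
$$
So the left side is uniformly integrable, and it tends to zero almost surely as $s\to t$. This proves continuity in $\|\cdot\|_\Phi$. The maximum of $|\kappa(\theta(t))|$ is $\kappa(M)$. For every $a>0$ and all large $u$,
$$
\EE\Psi(\kappa(M)/a)\ge h(u)\Psi(\kappa(u)/a)\ge\Psi\big(\sqrt{\kappa(u)}\big)^{1/2}.
$$
Letting $u\to\infty$, we obtain $\|\kappa(M)\|_\Psi=\infty$. \hfill$\Box$

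\bigskip
\noindent{\bf Proof of Theorem 2.} Put $B=C_4$ and $\varrho(s,t)=\|G(s)-G(t)\|_{L_2}$. The comparison in dimension four implies the same comparison in lower dimensions.

\head{1. A minoration with the fourth root.} Let $S\subset T$ consist of $N\ge10$ points whose mutual $\varrho$-distances lie in $[a,4a]$, where $a>0$. We claim that
\begin{equation}\label{sud}
\PP\Big(\max_{s,t\in S}|\theta(s)-\theta(t)|\ge\frac a6(\log N)^{1/4}\Big)\ge\frac1{8B^3}.
\end{equation}
The proof combines the second moment method for mixtures of Gaussian shifts \cite{IS} with the disjoint translates used to prove the dual Sudakov inequality \cite[Section 3.3]{LT}.

By scaling we may assume $a=1/4$. Represent $(G(t))_{t\in S}$ in law as $(\langle g,x_t\rangle)_{t\in S}$, with $g$ standard Gaussian in $\R^N$. For an ordered pair $\alpha=(s,t)$ of distinct points of $S$, put $y_\alpha=x_s-x_t$ and $\theta_\alpha=\theta(s)-\theta(t)$. Thus $1/4\le|y_\alpha|\le1$. Let $\lambda=(\frac14\log N)^{1/4}$, and let the probability vector $\mu$ minimize
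$$
\mathcal Q(\mu)=\sum_{\alpha,\alpha'}\mu_\alpha\mu_{\alpha'}\cosh\big(\lambda^2\langle y_\alpha,y_{\alpha'}\rangle\big).
$$

We first show that $\mathcal Q(\mu)\le2$. Put $F(x)=\sum_\alpha\mu_\alpha\cosh(\lambda^2\langle x,y_\alpha\rangle)$. Differentiating $\mathcal Q$ at $\mu$ towards a point mass gives $F(y_\alpha)\ge\mathcal Q(\mu)$ for all $\alpha$. The set $D=\{F\le2\}$ is convex and symmetric. Since $F\ge1$ and $\EE F(g/\lambda^2)\le\sqrt e$, Markov's inequality gives $\PP(g\in\lambda^2D)\ge2-\sqrt e>1/3$.

Suppose that $\mathcal Q(\mu)>2$. Then no $y_\alpha$ lies in $D$. So, for a fixed $t_0\in S$, the $N$ sets
$$
2\lambda^2(x_t-x_{t_0})+\lambda^2D,\qquad t\in S,
$$
are disjoint. Translation by $z$ multiplies the Gaussian measure of a symmetric set by at least $e^{-|z|^2/2}$. Hence $1\ge Ne^{-2\lambda^4}/3=\sqrt N/3$, which contradicts $N\ge10$.

Now consider
$$
Z=\sum_\alpha\mu_\alpha\,e^{-\lambda^2|y_\alpha|^2/2}\cosh(\lambda\theta_\alpha)\,\mathbf 1\{|\theta_\alpha|\ge\lambda|y_\alpha|^2\}.
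$$
Let $Z_G$ be the same expression with $G$ in place of $\theta$. The Gaussian shift formula gives
$$
\EE Z_G=\sum_\alpha\mu_\alpha\PP\Big(\big|\langle g,y_\alpha\rangle+\lambda|y_\alpha|^2\big|\ge\lambda|y_\alpha|^2\Big)\ge\frac12 .
$$
Dropping the indicators, we get $\EE Z_G^2\le\mathcal Q(\mu)\le2$. Each term of $Z$ and of $Z^2$ is nonnegative and depends on at most four values of $\theta$. Therefore $\EE Z\ge1/(2B)$ and $\EE Z^2\le2B$. By the Cauchy--Schwarz inequality, $\PP(Z>0)\ge1/(8B^3)$. When $Z>0$, some $|\theta_\alpha|$ is at least $\lambda/16\ge(\log N)^{1/4}/24$. This proves (\ref{sud}).

\head{2. The entropy bound.} By (\ref{mod}) there is a nonrandom $A$ such that the event
$$
\mathcal A=\big\{|\theta(s)-\theta(t)|\le A\log^{-\beta}(1/|s-t|)\ \mbox{ for all }s\ne t\big\}
$$
has probability greater than $1-1/(8B^3)$. In particular, $\PP(|G(s)-G(t)|\le A\log^{-\beta}2)\ge1/(2B)$ for all $s,t$. Hence $T$ has finite $\varrho$-diameter.

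Suppose that $N\ge100$ points of a $\varrho$-ball of radius $2a$ have mutual distances at least $a$. Divide $T$ into $\lfloor\sqrt N\rfloor$ equal arcs. One of them contains at least $\sqrt N$ of the points, and its length is at most $N^{-1/3}$. For these points the event in (\ref{sud}) intersects $\mathcal A$, so
$$
\frac a6\Big(\frac{\log N}2\Big)^{1/4}\le A\Big(\frac{\log N}3\Big)^{-\beta}.
$$
Put $\gamma=1/(\beta+1/4)$, so that $\gamma<2$. Taking a maximal separated set, we see that every ball of radius $2a$ is covered by at most $\exp(A'(1+a^{-\gamma}))$ balls of radius $a$, with $A'$ independent of $a$. Iterating over dyadic radii, starting from the diameter, gives $\log\mathcal N(\varrho,a)=O(a^{-\gamma})$ as $a\to0$. Thus $\mathcal D(\varrho)<\infty$.

By the comparison, $\theta(0)$ is subgaussian and $\|\theta(s)-\theta(t)\|_{\psi_2}\le B'\varrho(s,t)$, where $B'$ depends only on $B$. Dudley's bound completes the proof. \hfill$\Box$

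\head{Remark 1.} The constants $C_k$ must be unbounded in any continuous example whose maximum is not subgaussian. Suppose that they are bounded. Passing to the limit over finite sets, we find that $M$ and the supremum of $|G|$ over a countable dense set have comparable laws. That supremum is then finite almost surely, hence subgaussian \cite{F,LT}, and so is $M$. In our construction the $C_k$ with $k>K$ may depend on the law of $\zeta$, and we claim no rate for their growth.

\head{Remark 2.} Parts A and C of Theorem 1 hold, with continuous paths but without stationarity, on every infinite compact metric space $T'$. This includes the space $\{1,2,\dots,\infty\}$ of \cite{OS1,OS2}.

Indeed, stationarity gives $\EE\max_{[0,1/l]}|\Gamma_j|\ge a_j/l$. So for each $l\ge2$ there is a finite set $S_l\subset[0,1/l]$ with $\sup_j\EE\max_{S_l}|\Gamma_j|\ge l$. The union of the $S_l$ can be listed as a sequence tending to zero. The space $T'$ contains a convergent sequence of distinct points, so Tietze's theorem gives a continuous map $\phi:T'\to[0,1/2]$ whose image contains every $S_l$. Repeat steps 7, 8 and 10 with $G\circ\phi$, $\Gamma_j\circ\phi$ and $\theta_j\circ\phi$, omitting the rotation. The new sequence $a_j$ is again unbounded and has bounded increments, which is all that (\ref{J}) requires.

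\end{document}
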